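# The price of strong convergence for gradient methods with preassigned nonnegative coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a method in an infinite-dimensional Hilbert space in which each iterate is the starting point minus a preassigned nonnegative combination of the gradients at earlier iterates. Suppose that it converges strongly on every solvable convex problem with 1-Lipschitz gradient. We prove that it must then be slow on some consistent finite system of linear inequalities: its distance to the solution set is not $O(n^{-2-\varepsilon})$ for any $\varepsilon>0$, although gradient descent converges linearly there. The exponent $2$ is optimal. For general Mann processes we prove more: strong convergence on all these problems forces the limit to solve a variational inequality, whose anchor is a fixed average of the points generated. Finally, a hybrid gradient-projection method whose parameter is computed from the residual always converges strongly, and converges linearly under quadratic growth.

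**MSC:** 47H09; 47J25; 65K15; 90C25

**Keywords:** strong convergence; gradient-projection algorithm; linear convergence; Mann iteration; variational inequality; split feasibility problem

## 1 Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\operatorname{Proj}_C$ is the metric projection. We use the following terms.

- $T:C\to C$ is *nonexpansive* if it is 1-Lipschitz.
- $F:C\to H$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ on $C$.
- $f:H\to\mathbb R$ is *$L$-smooth* if it is differentiable and $\nabla f$ is $L$-Lipschitz.

For a convex $L$-smooth function $f$, consider the problem
$$\min_{x\in C}f(x).\tag{1.1}$$
Its solution set $S$ is always assumed nonempty. The problem has *quadratic growth* if, for some $\sigma>0$,
$$f(x)-\min_C f\ge\sigma\operatorname{dist}(x,S)^2,\qquad x\in C.\tag{1.2}$$

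For $0<\gamma<2/L$, the gradient-projection algorithm $x_{n+1}=\operatorname{Proj}_C(I-\gamma\nabla f)x_n$ converges weakly, and it converges linearly under (1.2). It need not converge strongly [3, 9]. Two results on its regularization are our starting point.

**Theorem 1.1** [2] *If $0<\gamma<2/L$, $\lambda_n\ge0$ and $\sum\lambda_n<\infty$, then the sequence $x_{n+1}=\operatorname{Proj}_C(I-\gamma(\nabla f+\lambda_nI))x_n$ converges weakly to a point of $S$.*

Tian and Huang wrote this iteration map as $(1-\theta_n)I+\theta_nT_{\lambda_n}$, with $\theta_n=(2+\gamma(L+\lambda_n))/4$, and added a step of Yamada's hybrid steepest descent method [4]:
$$x_{n+1}=\operatorname{Proj}_C(I-s_n\mu F)T_{\lambda_n}x_n.\tag{1.3}$$

**Theorem 1.2** [1] *Let $F$ be $\kappa$-Lipschitz and $\eta$-strongly monotone on $H$, and let $0<\mu<2\eta/\kappa^2$. Suppose that $s_n\in(0,1)$, $s_n\to0$, $\sum s_n=\infty$, $\lambda_n=o(s_n)$, and that both sequences have bounded variation. Then (1.3) converges strongly to the point $x^*\in S$ satisfying*
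$$\langle Fx^*,x^*-z\rangle\le0,\qquad z\in S.\tag{1.4}$$

Strong convergence comes here with two side effects. The limit solves a variational inequality that was no part of (1.1). Also, linear convergence is lost, for instance whenever $C=H$ and $Fx^*\ne0$, because the corrections are not summable. The same happens with Halpern's method [5] and its many descendants. Are these accidents of the known constructions, or does strong convergence force them?

It suffices to ask this for $C=H$ and $L=1$. Let $\mathcal F$ be the class of convex 1-smooth functions on $H$ that attain their minimum. A *preassigned method* is an array of numbers $h_{n,k}\ge0$, independent of the problem, which generates
$$x_n=x_0-\sum_{k<n}h_{n,k}\nabla f(x_k).\tag{1.5}$$
These are the fixed-step methods of [11] with nonnegative coefficients. The sequence $\{x_n\}$ lists all points at which a gradient is evaluated. The class allows arbitrary positive step sizes and unlimited memory. It contains the heavy-ball, Nesterov, extragradient, Mann, Ishikawa and Halpern methods with prescribed parameters. It also contains (1.3) for $F=I$, $x_0=0$, $s_n\mu\le1$ and $\gamma\lambda_n\le\theta_n$.

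We call a preassigned method *strongly convergent* if $\{x_n\}$ converges in norm to a minimizer for every $f\in\mathcal F$ and $x_0\in H$. We prove the following.

- Every strongly convergent preassigned method satisfies $\sum_n n\sup_{k\ge n}\operatorname{dist}(x_k,S)=\infty$ on some consistent finite system of linear inequalities (Theorem 3.3). So none of them converges linearly on all problems with quadratic growth.
- One such method achieves $\operatorname{dist}(x_n,S)=O(n^{-2})$ under quadratic growth (Theorem 3.4).
- Every strongly convergent general Mann process selects its limit by a variational inequality, and it is slow on every sufficiently flat problem from every nonoptimal start (Theorem 3.5 and Corollary 3.6).
- The obstruction disappears when one scalar parameter may depend on the residual (Theorem 3.7).

The main results are Theorems 3.3 and 3.5. The closest earlier results concern particular iterations. They are Halpern's necessary conditions for his scheme [5], and the counterexamples to strong convergence of Genel and Lindenstrauss [6], Baillon [7], Güler [8], Hundal [9], and Bauschke and Tung [10]. From these counterexamples we take the idea of turning an orbit slowly through infinitely many orthogonal directions. The new task is to do this for an unspecified method, whose orbits cannot be computed.

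The two positive results use known techniques. Theorem 3.4 combines Nesterov's method [14] with Tikhonov regularization, as in [15, 16]. Adaptive anchoring appears in [17, 18], and the rate analysis in Theorem 3.7 follows the feasible descent approach of [19].

Negative coefficients in (1.5) are not covered by our lower bound, and we leave that case open.

## 2 Preliminaries

We collect the standard facts that the proofs use.

**Lemma 2.1** [20] *A point $y\in C$ equals $\operatorname{Proj}_Cx$ exactly when $\langle y-x,y-z\rangle\le0$ for all $z\in C$. Moreover,*
$$\|\operatorname{Proj}_Cx-\operatorname{Proj}_Cx'\|^2\le\langle x-x',\operatorname{Proj}_Cx-\operatorname{Proj}_Cx'\rangle.$$

**Lemma 2.2** [20] *If $f$ is convex and $L$-smooth, then $I-\frac2L\nabla f$ is nonexpansive and*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.$$

**Lemma 2.3** [21] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

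**Lemma 2.4** (Markov's inequality [23]) *A real polynomial $q$ of degree at most $n$ satisfies $|q'(0)|\le2n^2\max_{[0,1]}|q|$.*

**Lemma 2.5** (Hoffman [22]) *If the finite system $\langle a_i,x\rangle\ge\beta_i$ has a nonempty solution set $S$, then $\operatorname{dist}(x,S)\le c\max_i(\beta_i-\langle a_i,x\rangle)_+$ for some constant $c$ and all $x$.*

Let $\mathcal P\subset\mathcal F$ consist of the functions
$$f(x)=\frac12\sum_{i=1}^N(\beta_i-\langle a_i,x\rangle)_+^2,\qquad \sum_i\|a_i\|^2\le1,\qquad\min f=0.$$
By Lemma 2.5 they all have quadratic growth.

We write $g_k=\nabla f(x_k)$ and put $h_{n,k}=0$ for $k\ge n$. A function on a closed subspace of $H$ is extended to $H$ by composition with the orthogonal projection.

## 3 Main results

We first show that strong convergence bounds both the orbits and the coefficients.

**Proposition 3.1** *For every strongly convergent preassigned method there is $M\ge1$ such that:*

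(a) *$\|x_n-x_0\|\le M\operatorname{dist}(x_0,S)$ for all $f\in\mathcal F$, $x_0\in H$ and $n\ge0$;*

(b) *$\sum_{k\le m}h_{n,k}\le8M^2m^2$ for all $m,n\ge1$.*

*Proof* (a) Replacing $f$ by $t^2[f(x_0+\cdot/t)-\min f]$, with $t>0$, and starting at $0$ multiplies both $x_n-x_0$ and $\operatorname{dist}(x_0,S)$ by $t$. If (a) fails, there are therefore $f_j\in\mathcal F$ with minimum $0$ and minimizers $z_j$ of norm $2^{-j}$, whose orbits from $0$ leave the ball of radius $j$.

Since $0\le f_j(x)\le\frac12\|x-z_j\|^2$, the function $f((x^j)_j)=\sum_jf_j(x^j)$ is convex and 1-smooth on $\bigoplus_jH\cong H$, with minimizer $(z_j)_j$. The method acts separately on each component, so its orbit from $0$ is unbounded. This is a contradiction.

(b) We test the method on one-dimensional problems; compare [24]. For $f(t)=\frac\lambda2(t-1)^2$ and $x_0=0$, the iterate $x_n$ is a polynomial $q_n(\lambda)$ of degree at most $n$, with $q_n'(0)=\sum_kh_{n,k}$. By (a), $|q_n|\le M$ on $[0,1]$. Lemma 2.4 gives $\sum_kh_{n,k}\le2Mn^2$.

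Now take $f(t)=\frac\lambda2(2-t)_+^2$, with $\lambda=1/(4Mm^2)$ and $x_0=0$. All gradients are nonpositive, so $x_k\ge0$ and $|g_k|\le2\lambda$. For $k\le m$ it follows that $x_k\le4\lambda Mm^2=1$, and hence $|g_k|\ge\lambda$. Thus $\lambda\sum_{k\le m}h_{n,k}\le x_n\le2M$. □

Call an orbit *tight* if
$$\lim_{m\to\infty}\limsup_{n\to\infty}\Big\|\sum_{k\ge m}h_{n,k}g_k\Big\|=0.\tag{3.1}$$
This says that the late gradients contribute almost nothing to the limit. The following proposition is the key to both main results.

**Proposition 3.2** *Every strongly convergent preassigned method has an orbit that is not tight, for some $f\in\mathcal P$ and $x_0\in H$.*

*Proof* Suppose that all these orbits are tight. We construct a function in $\mathcal F$ with an orbit that does not converge in norm.

The function is built from pairs of inequalities. The first inequality of a pair pushes the orbit sideways. The second, which has a much smaller weight, later makes the first inactive. Tightness ensures that the sideways displacement survives.

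*Step 1: the functions.* Work in a subspace $\ell^2\oplus\ell^2$ of $H$, with points $(\xi,t)$, where $t=(t_j)_{j\ge1}$. Let $e_0,e_1,\dots$ be the basis of the first factor. Put
$$x_0=(e_0,0),\qquad\delta_j=\frac1j,\qquad\theta=\frac1{3M}.$$
For vectors $w_j$ of norm at most $1$ and weights $\varepsilon_j,\varepsilon_j'\in[0,4^{-j}]$, define
$$f_J(\xi,t)=\frac12\sum_{j=1}^J\Big[\varepsilon_j\big(\delta_j-t_j-\theta\langle w_j,\xi\rangle\big)_+^2+\varepsilon_j'\big(2\delta_j-t_j\big)_+^2\Big].$$
This function vanishes at $(0,(2\delta_j)_j)$, a point at distance less than $3$ from $x_0$. Also $\sum_j(2\varepsilon_j+\varepsilon_j')\le1$. Hence $f_J\in\mathcal P$ for finite $J$, and $f_\infty\in\mathcal F$.

Along the orbit $(\xi_n,(t_{j,n})_j)$ of $f_J$, put
$$a_{j,k}=\varepsilon_j\big(\delta_j-t_{j,k}-\theta\langle w_j,\xi_k\rangle\big)_+,\qquad b_{j,k}=\varepsilon_j'(2\delta_j-t_{j,k})_+,$$
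and $A_{j,n}=\sum_kh_{n,k}a_{j,k}$. Then (1.5) reads
$$t_{j,n}=\sum_kh_{n,k}(a_{j,k}+b_{j,k}),\qquad\xi_n=e_0+\theta\sum_{j\le J}A_{j,n}w_j.\tag{3.2}$$
Since $0\le A_{j,n}\le t_{j,n}\le3M$ by Proposition 3.1(a), we have
$$0\le\theta A_{j,n}\le1.\tag{3.3}$$

Each iterate depends continuously on the weights. By Proposition 3.1(b), for fixed $N$ the sums $\sum_{k<N}h_{n,k}a_{j,k}$ and $\sum_{k<N}h_{n,k}b_{j,k}$ are therefore continuous in the weights, *uniformly in $n$*.

*Step 2: the inductive claim.* Suppose that $f_J$ has been chosen with positive weights, and let $p=\lim\xi_n$. Assume that
$$\|p\|>\tfrac12,\qquad p\in K_J:=\{\xi:\theta\langle w_j,\xi\rangle>-\delta_j/2\text{ for all }j\le J\}.\tag{3.4}$$
This holds for $J=0$, where $p=e_0$. Let $e$ be a unit vector with
$$0\le\langle p,e\rangle\le\tfrac14,\qquad\langle w_j,e\rangle\ge0\quad(j\le J).\tag{3.5}$$
Write $\delta=\delta_{J+1}$ and set
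$$w_{J+1}=w=e-\frac{\langle p,e\rangle}{\|p\|^2}\,p.$$
Then $\langle w,p\rangle=0$ and $\frac34\le\langle w,e\rangle=\|w\|^2\le1$.

We claim that there are arbitrarily small positive weights $\varepsilon_{J+1},\varepsilon'_{J+1}$ for which the new limit $p'$ satisfies (3.4) with $J+1$ in place of $J$, and
$$\langle p',e\rangle\ge\langle p,e\rangle+\theta\delta/8.\tag{3.6}$$

For $y\in[0,1]$ we have $p+yw=sp+ye$ with $s\in[0,1]$. By (3.4) and (3.5), the segment $[p,p+w]$ lies in the open set $K_J$. Fix
$$0<\rho<\min\{\|p\|-\tfrac12,\ \theta\delta/8\}$$
so small that the closed $\rho$-neighbourhood of this segment lies in $K_J$.

*Step 3: the old displacements persist.* The orbit of $f_J$ converges to a minimizer, so $\lim_nt_{j,n}\ge2\delta_j$ for $j\le J$. By tightness and nonnegativity of the terms, there is $N$ such that, for $n\ge N$ and $j\le J$,
$$\sum_{k<N}h_{n,k}(a_{j,k}+b_{j,k})\ge\tfrac74\delta_j,\qquad\|\xi_n-p\|\le\rho/2.$$
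In particular, $a_{j,n}=0$ for these $n$ and $j$.

Mark the quantities belonging to $f_{J+1}$ with a tilde. By Step 1, every sufficiently small $\bar\varepsilon>0$ has the following property. Whenever both new weights lie in $[0,\bar\varepsilon]$ and $n\ge N$,
$$\tilde t_{j,n}\ge\tfrac32\delta_j\quad(j\le J),\qquad\Big\|\theta\sum_{j\le J}\sum_{k<N}h_{n,k}(\tilde a_{j,k}-a_{j,k})w_j\Big\|\le\rho/2.\tag{3.7}$$
The first bound uses the fact that the terms with $k\ge N$ in (3.2) are nonnegative.

We show by induction on $n\ge N$ that
$$\|\tilde\xi_n-p-\theta\tilde A_{J+1,n}w\|\le\rho,\qquad\tilde a_{j,n}=0\quad(j\le J).\tag{3.8}$$
Suppose that $\tilde a_{j,k}=0$ for $N\le k<n$ and $j\le J$. Subtracting the two versions of (3.2) and using (3.7) gives the first assertion. By (3.3), $\tilde\xi_n\in K_J$. Hence $\tilde t_{j,n}+\theta\langle w_j,\tilde\xi_n\rangle>\delta_j$, which gives the second assertion.

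*Step 4: the new displacement.* First take the new weights to be $(\bar\varepsilon,0)$. Then $\tilde A_{J+1,n}=\tilde t_{J+1,n}$ converges to some $A\ge0$. The limit of the orbit satisfies the first new inequality, so (3.8) yields
$$\delta\le A+\theta(\theta A+\rho)\le2A+\rho.$$
Thus $A>\delta/3$. This orbit is also tight, so for some $m$,
$$\liminf_{n\to\infty}\sum_{k<m}h_{n,k}\tilde a_{J+1,k}>\delta/3.$$
By Step 1, this remains true for the weights $(\bar\varepsilon,\varepsilon')$ if $\varepsilon'\in(0,\bar\varepsilon]$ is small enough. Choose these weights.

Now $\liminf_n\tilde A_{J+1,n}>\delta/3$. By (3.3) and (3.8), $\|p'-p-yw\|\le\rho$ for some $y\in[\theta\delta/3,1]$. Consequently $p'\in K_J$ and
$$\|p'\|\ge\|p\|-\rho>\tfrac12,\qquad\theta\langle w,p'\rangle\ge-\rho>-\tfrac\delta2,\qquad\langle p'-p,e\rangle\ge\tfrac{\theta\delta}4-\rho.$$
This proves the claim.

*Step 5: turning through infinitely many directions.* Proceed in stages $i=1,2,\dots$. At the start of stage $i$, the point $p$ and all vectors $w_j$ chosen so far lie in $\operatorname{span}\{e_0,\dots,e_{i-1}\}$. So (3.5) holds for $e=e_i$.

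Apply the claim repeatedly with this $e$ until $\langle p,e_i\rangle>\frac14$. Condition (3.5) persists until then, and the stage is finite by (3.6), since $\sum\delta_j=\infty$. At its end choose $n_i\ge i$ with
$$\langle\xi_{n_i},e_i\rangle>\tfrac14.$$
In every later application of the claim, take the weights so small that the finitely many strict inequalities of this kind obtained so far remain true.

The gradients of $f_J$ converge to that of $f_\infty$ uniformly on bounded sets, so each fixed iterate converges as $J\to\infty$. The orbit of $f_\infty$ therefore satisfies $\langle\xi_{n_i},e_i\rangle\ge\frac14$ for all $i$. Since $e_i\to0$ weakly, it cannot converge in norm. This is the desired contradiction. □

**Theorem 3.3** *For every strongly convergent preassigned method (1.5), there are $f\in\mathcal P$ and $x_0\in H$ such that*
$$\sum_{n=1}^\infty n\,\sup_{k\ge n}\operatorname{dist}(x_k,S)=\infty.\tag{3.9}$$
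*In particular, on this problem with quadratic growth, $\operatorname{dist}(x_n,S)$ is not $O(n^{-2}(\log n)^{-1-\varepsilon})$ for any $\varepsilon>0$.*

*Proof* Take the orbit given by Proposition 3.2 and put $d_n=\sup_{k\ge n}\operatorname{dist}(x_k,S)$. If $\sum nd_n<\infty$, then $\sum4^jd_{2^j}<\infty$, because $d_n$ is nonincreasing. Since $\|g_k\|\le\operatorname{dist}(x_k,S)$, Proposition 3.1(b) gives
$$\sup_n\sum_{k\ge2^i}h_{n,k}\|g_k\|\le32M^2\sum_{j\ge i}4^jd_{2^j}\longrightarrow0\qquad(i\to\infty).$$
The orbit would then be tight, a contradiction. □

To see that the exponent $2$ cannot be improved, put $\tau_n=8/(n+16)$ and $X_0=V_0=x_0$, and define
$$\begin{aligned}
x_n&=\frac{X_n+\tau_nV_n}{1+\tau_n},\\
X_{n+1}&=\tau_n^2x_0+(1-\tau_n^2)x_n-\tfrac12g_n,\\
V_{n+1}&=\tau_nx_0+(1-\tau_n)V_n-\tfrac1{2\tau_n}g_n.
\end{aligned}\tag{3.10}$$

**Theorem 3.4** *Scheme (3.10) is a strongly convergent preassigned method, with limit $\operatorname{Proj}_Sx_0$. If $f\in\mathcal F$ has quadratic growth, then $\operatorname{dist}(x_n,S)=O(n^{-2})$.*

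*Proof* The scheme only forms convex combinations and subtracts positive multiples of gradients, so it has the form (1.5). We may assume that $x_0=0$ and $\min f=0$. Put $z=\operatorname{Proj}_S0$.

Fix $n$ and write
$$\tau=\tau_n,\qquad\varphi=f+\tau^2\|\cdot\|^2,\qquad G=\nabla\varphi(x_n),\qquad W=(1-\tau)V_n+\tau x_n.$$
The function $\varphi$ is 2-smooth and $2\tau^2$-strongly convex. We have $X_{n+1}=x_n-G/2$, $V_{n+1}=W-G/(2\tau)$ and
$$(1-\tau)(x_n-X_n)+\tau(x_n-z)=\tau(W-z).$$
It follows that
$$\begin{aligned}
\varphi(X_{n+1})&\le\varphi(x_n)-\tfrac14\|G\|^2,\\
\varphi(x_n)&\le(1-\tau)\varphi(X_n)+\tau\varphi(z)+\tau\langle G,W-z\rangle-\tau^3\|x_n-z\|^2,\\
\tau^2\|V_{n+1}-z\|^2&\le\tau^2(1-\tau)\|V_n-z\|^2+\tau^3\|x_n-z\|^2-\tau\langle G,W-z\rangle+\tfrac14\|G\|^2.
\end{aligned}$$
Set $D_n=f(X_n)/\tau_n^2$ and $E_n=D_n+\|X_n\|^2-\|z\|^2+\|V_n-z\|^2$. Adding the three inequalities and dividing by $\tau^2$ gives
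$$E_{n+1}\le(1-\tau_n)E_n+\Big(1-\frac{\tau_{n+1}^2}{\tau_n^2}\Big)D_{n+1}\le(1-\tau_n)E_n+\frac{2D_{n+1}}{n+17}.$$

Define
$$\zeta_n=\sup_x\Big\{\|z\|^2-\|x\|^2-\frac{f(x)}{2\tau_n^2}\Big\}\ge0.$$
Then
$$\tfrac12D_n+\|V_n-z\|^2\le E_n+\zeta_n.\tag{3.11}$$
Using (3.11) to eliminate $D_{n+1}$, and writing $E_n^+=\max\{E_n,0\}$, we obtain
$$(n+13)E_{n+1}^+\le(n+9)E_n^++4\zeta_{n+1}.\tag{3.12}$$

We have $\zeta_n\to0$. Otherwise there would be a minimizing sequence with norms bounded by a constant smaller than $\|z\|$, and a weak cluster point would contradict the choice of $z$. Lemma 2.3 now gives $E_n^+\to0$. By (3.11), $V_n\to z$ and $f(X_n)\to0$. Also $\|X_n\|^2\le\|z\|^2+E_n$. Every weak cluster point of $\{X_n\}$ therefore equals $z$, and the norm bound gives $X_n\to z$. Hence $x_n\to z$.

Suppose that (1.2) holds. For $\|x\|\le\|z\|$ we have $\|z\|^2-\|x\|^2\le2\|z\|\operatorname{dist}(x,S)$, so $\zeta_n\le2\tau_n^2\|z\|^2/\sigma$. Multiplying (3.12) by $(n+10)(n+11)(n+12)$ and summing gives $E_n^+=O(n^{-2})$. By (3.11), $f(X_n)=O(n^{-4})$ and $\|V_n-z\|=O(n^{-1})$. Convexity of the distance function yields
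$$\operatorname{dist}(x_n,S)\le\operatorname{dist}(X_n,S)+\tau_n\|V_n-z\|=O(n^{-2}).\qquad\square$$

We turn to the variational inequality. For a nonexpansive $T:C\to C$ and $x_0\in C$, a *general Mann process* [12, 13] is
$$x_n=\sum_{k=-1}^{n-1}\pi_{n,k}v_k,\qquad v_{-1}=x_0,\qquad v_k=Tx_k\quad(k\ge0),\tag{3.13}$$
where $\pi_{n,k}\ge0$ and $\sum_k\pi_{n,k}=1$. This describes every scheme built from $x_0$ by evaluations of $T$ and prescribed convex combinations. For $T=I-2\nabla f$ with $f\in\mathcal F$, it is a preassigned method, and we call it strongly convergent if that method is.

Associate with (3.13) the Markov chain that jumps from $n$ to $k$ with probability $\pi_{n,k}$ and stops at $-1$. Let $P_{n,k}$ be the probability that the chain started at $n$ visits $k$. Thus $P_{n,n}=1$ and $P_{n,k}=\sum_{k<j\le n}P_{n,j}\pi_{j,k}$ for $k<n$.

**Theorem 3.5**

(a) *Suppose that (3.13) is strongly convergent. Then there are weights $\nu_k\ge0$, $k\ge-1$, with sum $1$ and depending only on $(\pi_{n,k})$, with the following property. Whenever $T:C\to C$ is nonexpansive and $x_n\to p\in\operatorname{Fix}(T)$, the point $u=\sum_k\nu_kv_k$ satisfies*
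$$\langle p-u,p-z\rangle\le0,\qquad z\in\operatorname{Fix}(T).\tag{3.14}$$
*Moreover, $\sum_n\|x_n-Tx_n\|=\infty$ unless $u=p$.*

(b) *Suppose that (3.13), with $T=I-2\nabla f$, converges weakly to a minimizer for every $f\in\mathcal F$ and $x_0\in H$, and that the limits $c_k=\lim_nP_{n,k}$ exist. Then it is strongly convergent if and only if*
$$c_k>\sum_{j>k}c_j\pi_{j,k}\quad\text{for some }k\ge-1.\tag{3.15}$$

*Proof* For $-1\le k<m\le n$, let $q^m_{n,k}$ be the probability that the first state below $m$ of the chain started at $n$ is $k$. Then
$$q^m_{n,k}=P_{n,k}-\sum_{k<j<m}P_{n,j}\pi_{j,k},\qquad\sum_{k<m}q^m_{n,k}=1,$$
and $q^m_{n,k}$ is nonincreasing in $m$. Induction on $n$, conditioning on the first jump, gives
$$\sum_{k<m}q^m_{n,k}v_k-x_n=\sum_{m\le k<n}P_{n,k}(x_k-v_k).\tag{3.16}$$
The case $m=0$ shows that $h_{n,k}=2P_{n,k}$ for $0\le k<n$. Note also that all $x_k$ and $v_k$ lie within $\|x_0-z\|$ of any fixed point $z$.

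*Construction of the weights.* Assume strong convergence. Suppose that, for every $l$,
$$\lim_m\limsup_n\sum_{k<l}q^m_{n,k}=0.$$
For $f\in\mathcal P$, the sequences $x_n$ and $v_n$ have the same limit. Then (3.16) shows that every such orbit is tight, contrary to Proposition 3.2.

Hence there are $l_0$, $\rho>0$ and indices $n_i\ge i$ such that $\sum_{k<l_0}q^i_{n_i,k}\ge\rho$ for all large $i$. Pass to a subsequence along which $P_{n_i,k}$ converges to some $c_k$ for each $k$. Define
$$\mu_k=\lim_m\lim_iq^m_{n_i,k}=c_k-\sum_{j>k}c_j\pi_{j,k}\ge0.$$
Monotonicity in $m$ gives $\bar\mu:=\sum_k\mu_k\in[\rho,1]$. Set $\nu_k=\mu_k/\bar\mu$. This also proves the necessity of (3.15) in (b).

For the sufficiency in (b), define $\mu_k$, $\bar\mu>0$ and $\nu_k$ in the same way, using the full sequence $n_i=i$.

*The main estimate.* Suppose that $x_n$ converges weakly to $p\in\operatorname{Fix}(T)$, and let $z\in\operatorname{Fix}(T)$. Fix $0\le l<m$ and put
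$$Y_k=\begin{cases}\|v_k-z\|^2-\inf_{j\ge m}\|v_k-x_j\|^2,&k<l,\\[2pt]\sup_{j\ge l}\|x_j-z\|^2,&l\le k<m.\end{cases}$$
For $n\ge m$, the variance identity and nonexpansiveness give
$$\|x_n-z\|^2=\sum_k\pi_{n,k}\big(\|v_k-z\|^2-\|v_k-x_n\|^2\big)\le\sum_{k<m}\pi_{n,k}Y_k+\sum_{m\le k<n}\pi_{n,k}\|x_k-z\|^2.$$
By induction, $\|x_n-z\|^2\le\sum_{k<m}q^m_{n,k}Y_k$.

Put $\Lambda(z)=\limsup_n\|x_n-z\|^2$. In both (a) and (b), this is also the upper limit along $n_i$. Let first $i$, then $m$, and then $l$ tend to infinity. Weak lower semicontinuity of the norm gives
$$\Lambda(z)\le\sum_k\mu_k\big(\|v_k-z\|^2-\|v_k-p\|^2\big)+(1-\bar\mu)\Lambda(z).$$
The expression in parentheses is affine in $v_k$. Therefore
$$\Lambda(z)\le\|u-z\|^2-\|u-p\|^2.$$
Taking $z=p$ shows that $x_n\to p$, which completes (b). Since $\Lambda(z)\ge0$, the estimate also gives $p=\operatorname{Proj}_{\operatorname{Fix}(T)}u$, which is (3.14).

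Finally, put $n=n_i$ in (3.16), and let $i\to\infty$ and then $m\to\infty$. The left side tends to $\bar\mu(u-p)$. If $\sum\|x_k-v_k\|<\infty$, the right side tends to $0$, because $P_{n,k}\le1$. In that case $u=p$. □

**Corollary 3.6** *For every strongly convergent general Mann process there is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that for all $\varepsilon$-smooth $f\in\mathcal F$ and $x_0\in H$,*
$$\|\lim_nx_n-\operatorname{Proj}_Sx_0\|\le\omega(\varepsilon)\operatorname{dist}(x_0,S).$$
*If $\omega(\varepsilon)<1$ and $x_0\notin S$, then $\sum_n\|\nabla f(x_n)\|=\infty$, even when $f$ is strongly convex.*

*Proof* Put $R=\operatorname{dist}(x_0,S)$. Then $\|g_k\|\le\varepsilon R$ and $h_{n,k}\le2$, so $\|v_k-x_0\|\le2R\min\{1,(k+1)\varepsilon\}$. Hence $\|u-x_0\|\le\omega(\varepsilon)R$, where
$$\omega(\varepsilon)=2\sum_k\nu_k\min\{1,(k+1)\varepsilon\}\longrightarrow0.$$
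The limit of the orbit is $\operatorname{Proj}_Su$, which gives the first assertion. Under the additional assumptions $u\notin S$, so Theorem 3.5(a) gives the second. □

Theorems 1.1 and 1.2 also suggest a way around these obstructions. Let the regularization parameter follow the residual. If the parameters are summable, the orbit has finite length. If they are not, the regularization forces strong convergence.

We return to the constrained problem (1.1). Let $F:C\to H$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, let $0<\gamma<2/L$, and put $b=1-\gamma L/2$. For $x_0\in C$, define
$$\begin{aligned}
r_n&=\|x_n-\operatorname{Proj}_C(x_n-\gamma\nabla f(x_n))\|,\\
s_n&=b\min\Big\{\frac\eta{\kappa^2},\ \frac{(r_n-(n+1)^{-2})_+}{4(1+\|Fx_n\|)}\Big\},\\
x_{n+1}&=\operatorname{Proj}_C\big(x_n-\gamma\nabla f(x_n)-s_nFx_n\big).
\end{aligned}\tag{3.17}$$

**Theorem 3.7** *The sequence (3.17) converges strongly to a solution of (1.1), and $f(x_n)-\min_Cf=O(1/n)$. Under (1.2) it converges $R$-linearly and $s_n=0$ for all large $n$, so the scheme eventually coincides with the gradient-projection algorithm.*

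*Proof* For $0\le t\le\eta/\kappa^2$, the map $I-tF$ is $(1-t\eta/2)$-Lipschitz. By Lemma 2.2,
$$U_n:=I-\gamma\nabla f-s_nF=(1-b)\big(I-\tfrac2L\nabla f\big)+b\big(I-\tfrac{s_n}bF\big)$$
is $(1-\eta s_n/2)$-Lipschitz. Every $z\in S$ satisfies $z=\operatorname{Proj}_C(U_nz+s_nFz)$. Thus
$$\|x_{n+1}-z\|\le(1-\eta s_n/2)\|x_n-z\|+s_n\|Fz\|,$$
and $\{x_n\}$ is bounded.

Put $\ell_n=\|x_{n+1}-x_n\|$ and $\Delta_n=f(x_n)-\min_Cf$. Since $|\ell_n-r_n|\le s_n\|Fx_n\|\le br_n/4$, we have
$$r_n/2\le\ell_n\le2r_n,\qquad s_n\|Fx_n\|\le b\ell_n/2.$$
Lemma 2.1 gives
$$\langle\gamma\nabla f(x_n)+s_nFx_n+x_{n+1}-x_n,\ x_{n+1}-z\rangle\le0,\qquad z\in C.$$
Take first $z=x_n$ and use Lemma 2.2. Then take $z=\operatorname{Proj}_Sx_{n+1}$ and use $\Delta_{n+1}\le\langle\nabla f(x_{n+1}),x_{n+1}-z\rangle$. We obtain
$$\gamma(\Delta_n-\Delta_{n+1})\ge\tfrac b2\ell_n^2,\qquad\gamma\Delta_{n+1}\le4\ell_n\operatorname{dist}(x_{n+1},S).\tag{3.18}$$
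Hence $r_n\to0$, and $\Delta_n\ge\Delta_{n+1}+c\Delta_{n+1}^2$ for some $c>0$. As long as $\Delta_{n+1}>0$, this gives $1/\Delta_{n+1}-1/\Delta_n\ge c/(1+c\Delta_0)$. So $\Delta_n=O(1/n)$, and all weak cluster points lie in $S$.

If $\sum s_n<\infty$, the definition of $s_n$ and the boundedness of $\{Fx_n\}$ give $\sum r_n<\infty$. Then $\sum\ell_n<\infty$, and $\{x_n\}$ converges strongly.

If $\sum s_n=\infty$, let $x^*\in S$ solve (1.4); it is the fixed point of the contraction $\operatorname{Proj}_S(I-\eta\kappa^{-2}F)$. By Lemma 2.1,
$$\|x_{n+1}-x^*\|^2\le\langle U_nx_n-U_nx^*-s_nFx^*,\ x_{n+1}-x^*\rangle,$$
and therefore
$$\|x_{n+1}-x^*\|^2\le(1-\eta s_n/2)\|x_n-x^*\|^2+2s_n\langle Fx^*,x^*-x_{n+1}\rangle.$$
The last inner product has nonpositive upper limit by (1.4). Lemma 2.3 gives $x_n\to x^*$.

Under (1.2), the estimates (3.18) give $\Delta_n\ge(1+b\gamma\sigma/32)\Delta_{n+1}$. Thus $\Delta_n$, $\ell_n$ and $r_n$ decay geometrically. The iterates converge $R$-linearly, and eventually $r_n\le(n+1)^{-2}$, that is, $s_n=0$. □

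For $C=H$ and $F=I-x_0$, scheme (3.17) has the form (1.5) with nonnegative coefficients that depend on the data. So the assumption that the coefficients are preassigned cannot be removed from Theorem 3.3.

## 4 Application

Let $B:H\to H_2$ be a bounded linear operator into a Hilbert space, and let $Q\subset H_2$ be closed and convex. The split feasibility problem of Censor and Elfving [25] asks for
$$x\in C\quad\text{with}\quad Bx\in Q.\tag{4.1}$$
We normalize so that $\|B\|\le1$. When (4.1) is consistent, it is problem (1.1) with $L=1$ and
$$f(x)=\tfrac12\operatorname{dist}(Bx,Q)^2,\qquad\nabla f=B^*(I-\operatorname{Proj}_Q)B.\tag{4.2}$$
The gradient-projection algorithm is then Byrne's CQ algorithm [26]. The contrast between preassigned and adaptive parameters is already present within this class.

**Theorem 4.1**

(a) *Suppose that a preassigned method converges strongly to a solution, from every starting point, for every consistent problem (4.1) with $C=H$ and $\|B\|\le1$. Then (3.9) holds for some starting point and some such problem in which $H_2=\mathbb R^N$ and $Q$ is a translate of the nonnegative orthant.*

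(b) *For every consistent problem (4.1), scheme (3.17) with the gradient (4.2) converges strongly to a solution. If $C$ and $Q$ are finite intersections of closed half-spaces, it converges $R$-linearly and eventually coincides with the CQ algorithm.*

*Proof* (a) The functions (4.2) with minimum $0$ are closed under the translations, rescalings and orthogonal sums used in Proposition 3.1(a). They include both test functions of Proposition 3.1(b). They also include the functions $f_J$, $J\le\infty$, of Proposition 3.2: write such a function as $\frac12\sum_i(\beta_i-\langle a_i,x\rangle)_+^2$, and take $Bx=(\langle a_i,x\rangle)_i$ and $Q=\{y:y_i\ge\beta_i\text{ for all }i\}$. The proofs of both propositions and of Theorem 3.3 therefore apply within this class.

(b) In the polyhedral case, $S=C\cap B^{-1}(Q)$ is defined by finitely many linear inequalities. For $x\in C$, their violations are at most a constant times $\operatorname{dist}(Bx,Q)$, so Lemma 2.5 gives (1.2). Both assertions follow from Theorem 3.7. □
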